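\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\tr}{\mathsf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\Large Sharp Truncation Conditions and Minimax Rates for Stochastic Policies with Functional Treatments}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Accelerometers record physical activity as a curve, and stochastic policies describe how health would change if part of that curve were shifted. Barnard, Huling and Wolfson (2026) proved that an estimator of such a policy effect is asymptotically normal. For a fixed policy their theorem requires that 1) the variance omitted by the basis approximation is $o(n^{-1})$; and 2) a density conditional on all retained coefficients is estimated faster than $n^{-1/4}$. We weaken both requirements. If the policy weights are $\alpha$-H\"older in the curve, omitted variance $o(n^{-1/(1+\alpha)})$ suffices, and no estimator can improve this exponent. No density has to be estimated, and the components of the nuisance errors that are linear or log-linear in $o(n/\log n)$ sub-Gaussian coefficients need no rate. For Gaussian process treatments with unknown covariance and any Lipschitz outcome regression, we remove all assumptions on nuisance estimators and show that the minimax rate is exactly $n^{-\min(1/2,\,2\beta)}$, where $\beta$ is an approximation exponent of the basis. A closed-form estimator attains this rate without knowledge of $\beta$.
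\end{abstract}

\section{Introduction}

Studies that equip participants with accelerometers produce one activity curve per person. A natural question is how an outcome such as mortality would respond to more activity at a given time of day. Answering it requires confidence intervals that remain valid when the curves are rough, so that many basis functions are needed, and when the outcome depends on the curve in an unknown way.

Earlier work on functional treatments estimates the mean outcome under a common trajectory (Tan et al., 2025) or under a deterministic modification of each trajectory (Jiang et al., 2026). Barnard et al.\ (2026), hereafter BHW, instead tilt the conditional distribution of one basis coefficient, building on Kennedy (2019), D\'iaz and Hejazi (2020) and Schindl et al.\ (2026). Their main result, Theorem 3, is a central limit theorem for an estimator that retains $J$ coefficients. However, its two rate assumptions pull against each other. For a fixed tilt the omitted variance must be $o(n^{-1})$, which for Brownian curves forces $J$ to exceed $n$, as Jiang et al.\ (2026) observe. Yet a density conditional on these $J$ coefficients must be learned at rate $o_p(n^{-1/4})$. The limit theory of Huang et al.\ (2026) for finite-dimensional vector treatments also rests on conditional density estimation. We know of no earlier result that determines how far either assumption can be relaxed for functional treatments.

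We address this question in three steps. First, we find the exact order of the truncation bias and show that no estimator avoids it (Theorems \ref{thm:bias} and \ref{thm:trunc}). Second, we prove a central limit theorem that contains the one of BHW for their policy $q$ and weakens both of its rate assumptions (Theorem \ref{thm:main} and Corollary \ref{cor:bhw}). Third, for Gaussian process treatments we obtain inference with no assumption on nuisance estimators, together with the exact minimax rate (Theorems \ref{thm:gauss} and \ref{thm:lower}). All proofs are in the supplementary materials.

\section{Background and rationale}

\subsection{Notation}
We observe $n$ independent copies of $(\bm X,A(\cdot),Y)$, where $\bm X$ is a covariate vector, $A$ is a random element of $L^2[0,T]$ with finite second moment, and $|Y|\le1$. We write $|\cdot|$ for the Euclidean and $L^2[0,T]$ norms, $\|\cdot\|_r$ for the $L^r(P)$ norm with fitted functions held fixed, and $\Pn_n$ for the sample mean. Constants $c,C>0$ do not depend on $n$.

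Let $\gamma_1,\gamma_2,\ldots$ be a fixed orthonormal basis whose first element is the policy basis chosen by the analyst. BHW build a principal component basis on each of three time intervals; we list these functions in the order in which they are retained. Put $B_j=\langle A,\gamma_j\rangle$, $B=B_1$, and
\[
Z=(\bm X,B_2,B_3,\ldots),\qquad Z_J=(\bm X,B_2,\ldots,B_J),\qquad \Delta_J=\sum_{j>J}\Var(B_j).
\]
Let $A_J$ be $A$ with each $B_j$, $j>J$, replaced by its mean, so that $\Delta_J=E|A-A_J|^2$. Write $A^-=A-B\gamma_1$ and $A_J^-=A_J-B\gamma_1$. We identify $Z$ with $(\bm X,A^-)$ and set $m(\bm X,A)=E(Y\mid\bm X,A)$.

\subsection{Stochastic policies}
The policy $q$ of BHW redraws $B$ from its law given $Z$, tilted by $W=e^{\delta B}$. We assume $EW<\infty$ and take $\delta>0$, changing the sign of $\gamma_1$ if needed. Under their consistency and ignorability assumptions, the mean outcome $\mu$ under the policy and the effect $\tau$ are given by
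\[
\nu=E(W\mid Z),\qquad \xi=E(WY\mid Z)/\nu,\qquad \mu=E\xi,\qquad \tau=\mu-EY.
\]
This representation by two regressions is from Schindl et al.\ (2026, Remark 3). BHW also study a policy $q^*$ that does not condition on later treatment. Their ignorability assumption for $q^*$ makes later treatment conditionally independent of $B$, so $q^*$ then has the same estimand.

Define $\nu_J,\xi_J,\mu_J$ in the same way with $Z_J$ in place of $Z$, and let
\[
w_J=W/\nu_J,\qquad \varphi_J=w_J(Y-\xi_J)+\xi_J-\mu_J,\qquad \sigma_J^2=\Var(\varphi_J).
\]
The untruncated version $\varphi$ is the nonparametric efficient influence function of $\mu$ (D\'iaz and Hejazi, 2020).

\subsection{The existing limit theorem}
BHW estimate $m$ and the density $f_J$ of $B$ given $Z_J$. Let $e_m$ and $e_f$ be the $L^2(P)$ norms of the two estimation errors at the truncated curve, after taking a supremum over the value of $B$. For the policy $q$, their hypotheses include the following.
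\begin{itemize}
\item (\textbf{S1}: Lipschitz regressions) $m$ and $\xi$ are Lipschitz in the curve. (They derive this for $\xi$ from their conditions C2 and C3.)
\item (\textbf{S2}: Density and noise) $B\in[-M,M]$. For all $J$, $f_J\le C$, $\Var(Y\mid B,Z_J)\ge c$, and $\min(f_J,\hat f_J)\ge c$ on an interval of fixed length.
\item (\textbf{S3}: Rate of models) $e_f+e_m=o_p(1)$ and $e_f^2+e_fe_m=o_p(\sqrt{\delta/n})$, with $n/\delta\to\infty$.
\item (\textbf{S4}: Omitted variance) $\Delta_J=o(\delta/n)$.
\end{itemize}
As in Schindl et al.\ (2026), we take the interval in \textbf{S2} to end at $M$; its location matters only if $\delta\to\infty$. BHW conclude that their estimator is asymptotically normal around $\mu$. Their variance is $\sigma_J^2/n$ when $m(\bm X,A_J)$ in their formula is read as $E(Y\mid\bm X,A_J)$.

\section{Causal estimands under basis approximation}

\subsection{The truncation bias}
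BHW bound $\mu_J-\mu$ by a multiple of $\Delta_J^{1/2}$. However, an omitted coefficient causes bias only if it predicts both the weights and the outcome. To use this, we introduce a condition indexed by $\alpha\in[0,1]$.
\begin{itemize}
\item (\textbf{C1}: Continuity) For all $\bm x,a,a'$,
\[
|\xi(\bm x,a)-\xi(\bm x,a')|\le C|a-a'|,\qquad |\nu(\bm x,a)/\nu(\bm x,a')-1|\le C\min(1,|a-a'|^\alpha).
\]
\end{itemize}
For $\alpha=0$ this follows from \textbf{S1} and \textbf{S2}. For $\alpha=1$ it asks the same regularity of $\nu$ as of $\xi$.

\begin{theorem}\label{thm:bias}
For every $J$,
\begin{equation}\label{eq:ovb}
\mu_J-\mu=E\big[(\nu/\nu_J-1)\{\xi-E(\xi\mid Z_J)\}\big].
\end{equation}
Given \textbf{C1}, $|\mu_J-\mu|\le C\Delta_J^{(1+\alpha)/2}$.
\end{theorem}

Identity \eqref{eq:ovb} is an omitted variable bias formula of the kind studied by Chernozhukov et al.\ (2022).

\subsection{A matching lower bound}
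Since whole curves are observed, one might hope to estimate the bias from the omitted coefficients. In general this is impossible, even if the law of the retained data is known exactly.

\begin{theorem}\label{thm:trunc}
Fix $\delta>0$, $\omega>1$ and $\alpha\in[0,1]$. For $n,J\ge2$ let $D=\max(2,\lceil3\log n/\log J\rceil)$. There is a finite family of laws with the following properties. Each satisfies \textbf{C1}, \textbf{S1} and the population conditions in \textbf{S2} with absolute constants, and has principal components $\gamma_j$ with eigenvalues $j^{-\omega}/3$. All give $(Z_J,B,Y)$ the same distribution. Every estimator $\hat\mu$ based on the complete curves satisfies
\[
\max_P\ P\big\{|\hat\mu-\mu|\ge c\,(\Delta_J/D^{\omega})^{(1+\alpha)/2}\big\}\ge1/4.
\]
\end{theorem}

The proof uses random signs in the manner of Robins et al.\ (2009). If $J\ge n^\epsilon$ for some $\epsilon>0$, then $D$ is bounded and Theorems \ref{thm:bias} and \ref{thm:trunc} match. Thus $\Delta_J=O(n^{-1/(1+\alpha)})$ is necessary for a uniform root-$n$ rate even when $e_f=0$. In particular, the exponent in \textbf{S4} cannot be improved under \textbf{S1}--\textbf{S3} alone. Taking $J=2$ shows that Lipschitz conditions by themselves allow only logarithmic rates, so some further assumption is needed in what follows.

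\section{Estimation}

\subsection{The estimator}
Let $\bm p=\bm p(Z_J)$ be a vector of $K$ linearly independent features with span $\mathcal V$. The leading choice is $\bm p=(1,\bm X,B_2,\ldots,B_J)$, and $K=0$ is allowed. Split the sample into two equal folds. On the first, obtain functions $\hat\nu>0$ and $\hat\xi\in[-1,1]$ of $Z_J$ by any method, and let $\hat\Sigma$ be the mean of $\bm p\bm p^\top$. Put
\[
\phi=\hat\Sigma^{-1/2}\bm p,\qquad V=W/\hat\nu,\qquad S=V(Y-\hat\xi),
\]
with $\phi=0$ if $\hat\Sigma$ is singular. The usual estimator averages $\hat\xi+S$ over the second fold. We instead target $E(\hat\xi+Se^{-\phi^\top b})$, where $b$ solves the entropy balancing equation $E\{(Ve^{-\phi^\top b}-1)\phi\}=0$ (Hainmueller, 2012; Zhao and Percival, 2017). We expand this target in a series whose terms can be estimated without bias. Define the multilinear maps
\begin{gather*}
F_0=E\{(V-1)\phi\},\qquad F_1(u)=u-E(V\phi\phi^\top u),\\
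F_k(u_1,\ldots,u_k)=\frac{(-1)^k}{k!}E\Big(V\phi\prod_{j=1}^k\phi^\top u_j\Big)\quad(k\ge2),\\
R_k(u_1,\ldots,u_k)=\frac{(-1)^k}{k!}E\Big(S\prod_{j=1}^k\phi^\top u_j\Big)\quad(k\ge0).
\end{gather*}
By a tree we mean a finite rooted tree in which the children of each vertex are ordered. Its value $U(\tr)$ is computed from the leaves upward. A vertex with $k$ children applies $F_k$ to their values, except that the root applies $R_k$. If $\tr$ has $|\tr|=s$ vertices, give the vertices disjoint blocks of $\lfloor n/(2s)\rfloor$ observations from the second fold. Replacing each expectation by the mean over its block defines $\hat U(\tr)$. With $L=\lceil\log n\rceil$ and $\Pn_N$ the mean over the second fold, the fold estimate is
\begin{equation}\label{eq:est}
\Pn_N\hat\xi+\sum_{|\tr|\le L}\hat U(\tr).
\end{equation}
The one-vertex tree contributes $\Pn_NS$, and it is the only term when $K=0$. Exchanging the folds and averaging gives $\hat\mu$. Let $\hat\sigma^2$ be the sample variance of the $n$ cross-fit values of $\hat\xi+S$.

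The correction belongs to the family of higher-order influence function methods (Robins et al., 2008; Liu et al., 2017, 2026; Zhang et al., 2026). Bonhomme et al.\ (2026) index higher-order corrections for moment models by rooted trees, and Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) estimate Taylor terms by sample splitting. We use a multiplicative correction because a linear model for $B$ with independent errors makes $\log\nu_J$, rather than $1/\nu_J$, linear in the curve.

\subsection{Asymptotic normality}
Let $v=\nu_J/\hat\nu$. The nuisance errors that remain after the best adjustment within $\mathcal V$ are
\[
r_\nu=\inf_{h\in\mathcal V}\|ve^{-h}-1\|_2,\qquad r_\xi=\inf_{h\in\mathcal V}\|\xi_J-\hat\xi-h\|_2 .
\]
We take the product $r_\nu r_\xi$ to be the larger of its values on the two folds. Below, $\delta$, $J$, $K$ and $\Lambda\ge1$ may depend on $n$.
\begin{itemize}
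\item (\textbf{C2}: Weights) $E(w_J^2\mid Z_J)\le\Lambda$.
\item (\textbf{C3}: Features) For a fixed $\kappa$, $\|h\|_r\le\kappa\sqrt r\,\|h\|_2$ for all $h\in\mathcal V$ and $r\ge2$. Also $K\log n=o(n/\Lambda)$.
\item (\textbf{C4}: Nondegeneracy) $\sigma_J^2\ge c\Lambda$ and $Ew_J^4=o(n\Lambda^2)$.
\item (\textbf{A1}: Consistency) $\|v-1\|_2+\|\hat\xi-\xi_J\|_2=o_p(1)$ and $\|v\|_4=O_p(1)$ on each fold.
\item (\textbf{A2}: Rate outside $\mathcal V$) $r_\nu r_\xi=o_p(\sqrt{\Lambda/n})$.
\item (\textbf{A3}: Omitted variance) $\Delta_J^{1+\alpha}=o(\Lambda/n)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Given \textbf{C2}, \textbf{C3} and \textbf{A1},
\begin{equation}\label{eq:main}
\hat\mu-\mu=\Pn_n\varphi_J+(\mu_J-\mu)+O_p(r_\nu r_\xi)+o_p(\sqrt{\Lambda/n}).
\end{equation}
Given \textbf{C1}--\textbf{C4} and \textbf{A1}--\textbf{A3}, $\hat\sigma/\sigma_J\to1$ in probability and
\[
\sqrt n\,(\hat\mu-\mu)/\sigma_J\to N(0,1).
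\]
The same holds for $\hat\tau=\hat\mu-\Pn_nY$, with $Y$ subtracted from $\varphi_J$ and from $\hat\xi+S$ in the variances, provided $\Var(\varphi_J-Y)\ge c\Lambda$.
\end{theorem}

\begin{corollary}\label{cor:bhw}
Assume \textbf{S1}--\textbf{S3} and $|\hat m|\le1$, and obtain $\hat\nu$ and $\hat\xi$ by integrating $\hat f_J$ and $\hat m$. With $K=0$, $\hat\mu$ is the BHW estimator. Condition \textbf{C1} holds with $\alpha=0$. For any $\alpha$ with which it holds, all hypotheses of Theorem \ref{thm:main} are met, with $\Lambda\asymp1+\delta$, when \textbf{S4} is replaced by $\Delta_J^{1+\alpha}=o\{(1+\delta)/n\}$.
\end{corollary}

Theorem \ref{thm:main} goes beyond the BHW theorem in three ways. First, $B$ need not have a density or bounded support, and weak positivity is not assumed. Second, for fixed $\delta$ and $\alpha=1$, the omitted variance need only be $o(n^{-1/2})$. For polynomially decaying eigenvalues this replaces the required number of coefficients by its square root. Third, \textbf{A2} has no squared term and ignores errors within $\mathcal V$. If $\log\nu_J$ and $\log\hat\nu$ lie in $\mathcal V$, or if $\xi_J-\hat\xi$ does, then \textbf{A2} holds however slowly the two fits converge.

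\section{Gaussian process treatments}

\subsection{Inference without nuisance assumptions}
We now give conditions on the distribution alone. Fix $\delta>0$ and $C_0\ge1$. Let $\mathcal G$ be the set of laws with
\[
A=a_0+\textstyle\sum_kX_ka_k+G,
\]
where $G$ is a centered Gaussian process independent of $\bm X$. The functions $a_k$ and the injective covariance operator of $G$ are unknown. We require that $\Var\langle G,\gamma_1\rangle\le C_0$, that the entries of $(1,\bm X)$ are linearly independent and their span satisfies the moment bound in \textbf{C3}, and that $m(\bm x,\cdot)$ is $C_0$-Lipschitz. The outcome regression is otherwise arbitrary.

The conditional variances $s_J=\Var(B\mid Z_J)$ are constants that decrease to $s_\infty=\Var(B\mid Z)$. We measure the quality of the basis by
\[
\rho_J=\sup_{|u|=1}\big\|E(\langle A,u\rangle\mid Z)-E(\langle A,u\rangle\mid Z_J)\big\|_2 ,
\]
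and for $\beta>0$ let $\mathcal G_\beta$ be the laws in $\mathcal G$ with $\rho_J\le C_0J^{-\beta}$ for all $J\ge1$. Let $\lambda_J$ be the largest value of $\Var\langle G,u\rangle$ over unit $u$ orthogonal to $\gamma_1,\ldots,\gamma_J$. Splitting off the $\gamma_1$ component of $u$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rho}
s_J-s_\infty\le\rho_J^2\le s_J-s_\infty+\lambda_J .
\end{equation}
The $j$th eigenvalue of a covariance operator is at most its trace divided by $j$. Hence $\lambda_J=O(1/J)$ for the BHW basis with comparable numbers of components on the three intervals. For that basis and $\beta\le1/2$, the order of $\rho_J$ restricts only how well $Z_J$ predicts $B$, and no rate of eigenvalue decay is needed.

In this model the series \eqref{eq:est} can be replaced by a closed form. We use three equal folds, fitting the two nuisance functions separately as in Newey and Robins (2018). On the first fold, regress $B$ on $\bm p=(1,\bm X,B_2,\ldots,B_J)$ by least squares. Let $\hat g$ be the fitted function, $\hat s$ the unbiased residual variance, and $H=\sum_i\bm p_i\bm p_i^\top$. Set
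\[
\ell=\bm p^\top H^{-1}\bm p,\qquad \hat\nu=\exp\{\delta\hat g+\delta^2\hat s\,(1+\ell)/2\},
\]
with $\hat\nu=1$ if $H$ is singular. Fit $\hat\xi\in[-1,1]$ on the second fold and average $\hat\xi+S$ over the third. Let $\tilde\mu$ be the mean over the three cyclic rotations of the folds.

One choice of $\hat\xi$ is the weighted histogram, which equals $\sum W_iY_i/\sum W_i$ within each cell of a partition and zero on empty cells. We use partitions based on $Z_J$ that have at most $\sqrt n$ cells, are nested in $n$, and together generate $\sigma(Z)$. Dyadic grids on a slowly growing number of coordinates will do.

\begin{theorem}\label{thm:gauss}
There is $c_0>0$, depending only on $\delta$, $C_0$ and $\kappa$, such that the following hold.
\begin{enumerate}
\item[(a)] If $K\le c_0n$, then $\tilde\mu-\mu=O_p(n^{-1/2}+\rho_J^2)$ uniformly over $\mathcal G$, for any $\hat\xi$, including $\hat\xi=0$. Thus $J=\lfloor c_0n/2\rfloor$ gives the rate $n^{-\min(1/2,\,2\beta)}$ on every $\mathcal G_\beta$.
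\item[(b)] Fix a law in $\mathcal G$ and use the weighted histogram. If $J\to\infty$, $J=o(n)$ and $\rho_J^2=o(n^{-1/2})$, then $\tilde\mu-\mu=\Pn_n\varphi+o_p(n^{-1/2})$, and $\hat\sigma^2\to\Var(\varphi)$ in probability. The choice $J=\lfloor n/\log n\rfloor$ meets these conditions on every $\mathcal G_\beta$ with $\beta>1/4$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\beta>0$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat\mu}\ \sup_{P\in\mathcal G_\beta}P\big\{|\hat\mu-\mu|\ge c\,n^{-\min(1/2,\,2\beta)}\big\}\ge1/4 .
\]
\end{theorem}

Root-$n$ estimation over $\mathcal G_\beta$ is therefore possible if and only if $\beta\ge1/4$. Above this threshold, Wald intervals for $\mu$ and $\tau$ are valid whenever the limiting variance is positive. The closest upper bound we know is that of Wang and Shah (2020), who allow an arbitrary outcome regression for a binary treatment with a sparse logistic propensity score; no sparsity is assumed here. The lower bound is related to the difficulty of estimating explained variance under an unknown design covariance (Verzelen and Gassiat, 2018). It uses a covariance spike that cannot be reliably detected, as in Onatski et al.\ (2013).

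\subsection{Choosing the policy basis}
BHW propose $\gamma_1(t)\propto(t-t_1)^c(t_2-t)^d$ on a window $[t_1,t_2]$ and zero elsewhere. The shape parameters $c,d>0$ have a direct statistical effect.

\begin{corollary}\label{cor:bm}
Let $G$ be Brownian motion, and complete $\gamma_1$ to a basis by applying the Gram--Schmidt process to the eigenfunctions of $G$. Let $c_*=\min(c,d,1)$. If $c_*\le1/2$, then $s_\infty=0$ and $\tau=0$ for every $\delta$. If $c_*>1/2$, then $\rho_J=O(J^{1/2-c_*})$. Hence Theorem \ref{thm:gauss}(b) applies with $J=\lfloor n/\log n\rfloor$ whenever $\min(c,d)>3/4$.
\end{corollary}

All three shapes in the BHW data analysis have $c_*=1$. For these, any $J=o(n)$ with $J/\sqrt n\to\infty$ suffices under Brownian curves, whereas \textbf{S4} needs $J/n\to\infty$ in every basis. The change at $c_*=1/2$ reflects the classical dichotomy for shifts of a Gaussian measure, which Ghosh and Cruz-Cort\'es (2018) relate to overlap.

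\section{Discussion}

The precision required of a basis approximation depends jointly on the weights and the outcome, and Theorems \ref{thm:bias} and \ref{thm:trunc} give its exact order. Retaining many coefficients need not obstruct inference, because errors that are linear or log-linear in those coefficients can be removed. For Gaussian curves these two facts determine the minimax rate.

Several limitations remain. Like the theory of BHW, ours treats the basis as fixed and the curves as fully observed. The estimator \eqref{eq:est} has polynomially many terms but is costly, and we have not studied either estimator numerically. The variance in Theorem \ref{thm:gauss}(b) is the nonparametric efficiency bound; a smaller variance may be possible within the Gaussian model.

\bigskip
\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

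\section{Theoretical Results and Proofs}

We use three standard facts.
\begin{itemize}
\item (\textbf{F1}) Suppose $E\bm p\bm p^\top=I_K$ and the moment bound in \textbf{C3} holds. For $x\ge0$, the mean of $N$ independent copies of $\bm p\bm p^\top$ is within $\max(t,t^2)$ of $I_K$ in operator norm with probability at least $1-2e^{-cx^2}$. Here $t=(C\sqrt K+x)/\sqrt N$ and $c,C$ depend only on $\kappa$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).
\item (\textbf{F2}) If a Gaussian element $G$ of a separable Hilbert space has covariance operator of norm $\lambda$, then $\Var\Psi(G)\le\lambda E|\nabla\Psi(G)|^2$ for smooth $\Psi$, and $\Var\Psi(G)\le\lambda C^2$ for $C$-Lipschitz $\Psi$ (Bogachev, 1998).
\item (\textbf{F3}) Suppose $P_0$ has estimand $\mu'$, all laws in a family have estimand $\mu''$, and $P_0^n$ is within total variation $1/2$ of a mixture of their $n$-fold products. Then any estimator errs by at least $|\mu'-\mu''|/2$ with probability at least $1/4$ under one of these laws. A $\chi^2$ divergence of at most one suffices. This is Le Cam's method.
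\end{itemize}

\subsection{Theorem \ref{thm:bias}}
\begin{proof}
By iterated expectations, $\nu_J=E(\nu\mid Z_J)$ and $\xi_J=E(\nu\xi\mid Z_J)/\nu_J$. Hence $\mu_J-\mu=E\{(\nu/\nu_J-1)\xi\}$. The first factor has mean zero given $Z_J$, which yields \eqref{eq:ovb}.

Under \textbf{C1}, $\|\xi-E(\xi\mid Z_J)\|_2\le\|\xi-\xi(\bm X,A_J^-)\|_2\le C\Delta_J^{1/2}$. The ratio $Q=\nu/\nu(\bm X,A_J^-)$ is at least $1/(1+C)$, and $\nu/\nu_J=Q/E(Q\mid Z_J)$. By Jensen's inequality,
\[
\|\nu/\nu_J-1\|_2\le(1+C)\|Q-E(Q\mid Z_J)\|_2\le(1+C)\|Q-1\|_2\le C(1+C)\Delta_J^{\alpha/2}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:trunc}}
\begin{proof}
We use no covariates and one common law for $Z$. Let $\theta_j=j^{-\omega}/3$. For $l=1,\ldots,D$, independently draw an index $k_l$ uniformly from the block $\{lJ+1,\ldots,(l+1)J\}$ and a uniform sign $\varepsilon_l$. Set $B_{k_l}=\varepsilon_l(J\theta_{k_l})^{1/2}$ and set the other coefficients in that block to zero. For all remaining $j\ge2$ let $B_j=\pm\theta_j^{1/2}$ with independent uniform signs. The $B_j$, $j\ge2$, are centered and uncorrelated with variances $\theta_j$.

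Let $d=(J\theta_{(D+1)J})^{1/2}\le1$. Since $\Delta_J\le CJ^{1-\omega}$, we have $d^2\ge c\Delta_J/D^\omega$. For each array $\pi$ of signs, define
\[
h=\pi(k_1,\ldots,k_D)\,\varepsilon_1\varepsilon_2 .
\]
Two support points with different values of $h$ are at distance at least $d$. Thus $h$ extends to a $(2/d)$-Lipschitz function with values in $[-1,1]$. Put $t=d^\alpha/2$ and $u=d/2$. Given $Z$, let $(B,Y)$ have the following density on $[-1,1]\times\{-1,1\}$:
\[
\tfrac14(1+thb)(1+uhy)\ \text{ under }P_\pi,\qquad \tfrac14(1+tuby)\ \text{ under }P_0 .
\]
The second is the average of the first over $h=\pm1$. Since $h$ is a uniform sign independent of $Z_J$, the law of $(Z_J,B,Y)$ is the same throughout. In particular $\Var(B)=1/3$. Reversing all the random signs in $Z$ preserves $h$ and negates each $B_j$, so $\Cov(B,B_j)=0$ for $j\ge2$. This gives the stated principal components.

All conditional densities of $B$ lie in $[1/4,3/4]$, and $\Var(Y\mid A)\ge3/4$. Let $\bar b=\coth\delta-1/\delta\in(0,1)$, the mean of the tilted uniform law. Under $P_\pi$, $m=\xi=uh$ is 1-Lipschitz and $\nu\propto1+t\bar bh$, so
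\[
|\nu(a)/\nu(a')-1|\le2t|h(a)-h(a')|\le2d^\alpha\min(1,|a-a'|/d)\le2\min(1,|a-a'|^\alpha).
\]
Under $P_0$, $m=tuB$, and $\nu$ and $\xi$ are constant. This verifies the conditions.

Finally, $\mu=0$ under every $P_\pi$ and $\mu=tu\bar b$ under $P_0$. Draw $\pi$ uniformly. If the $n$ observations have distinct vectors $(k_1,\ldots,k_D)$, their values of $h$ are independent uniform signs given $Z_1,\ldots,Z_n$. The conditional law of the sample is then the same as under $P_0$. The total variation distance is therefore at most $n^2/(2J^D)\le1/(2n)$. Apply \textbf{F3} with $tu=d^{1+\alpha}/4$.
\end{proof}

\subsection{Theorem \ref{thm:main}}
We condition on the data used for fitting, and first record the usual first-order calculation.

\begin{lemma}\label{lem:first}
Let $f=\xi_J-\hat\xi$ and $\Gamma=\hat\xi+S-\mu_J-\varphi_J$. Given \textbf{C2},
\[
E\Gamma=E\{(v-1)f\},\qquad \|\Gamma\|_2\le\sqrt\Lambda\,(2\|v-1\|_2+\|f\|_2).
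\]
\end{lemma}
\begin{proof}
We have $V=vw_J$, $E(V\mid Z_J)=v$ and $E(S\mid Z_J)=vf$, which gives the mean. The norm bound follows from $\Gamma=(v-1)w_J(Y-\hat\xi)+(w_J-1)f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $K=0$, Lemma \ref{lem:first} and Chebyshev's inequality give \eqref{eq:main}. For $K\ge1$ let
\[
\eta=\|v-1\|_2+\|E\phi\phi^\top-I\|_{\mathrm{op}}+\sqrt{\Lambda KL/n},\qquad \bar\eta=\eta+\|f\|_2 .
\]
By \textbf{A1}, \textbf{C3} and \textbf{F1}, $\bar\eta=o_p(1)$. It suffices to work on the event that $\|v\|_4\le M_0$ and $\eta\le\eta_0$, where $M_0$ is arbitrary and $\eta_0$ is small in terms of $M_0$ and $\kappa$. Constants below depend only on $M_0$ and $\kappa$.

\emph{Step 1: One vertex.} For unit vectors $u_0,\ldots,u_k$, H\"older's inequality and \textbf{C3} give
\begin{equation}\label{eq:mom}
\frac1{k!}\Big\|\prod_{j=0}^k\phi^\top u_j\Big\|_4\le\frac{\{8\kappa^2(k+1)\}^{(k+1)/2}}{k!}\le C^{k+1},
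\end{equation}
and the same bound holds without the factor for $u_0$. Conditioning on $Z_J$, we obtain at unit arguments
\[
|F_0|+|F_1|\le C\eta,\qquad |F_k|\le C^{k+1},\qquad |R_k|\le C^{k+1}\|f\|_2 .
\]
Also $E(V^2\mid Z_J)\le\Lambda v^2$ and $|S|\le2V$. By \eqref{eq:mom}, the integrand of each map has standard deviation at most $C^{k+1}\sqrt\Lambda$ in any unit direction.

Consider a tree with $s\le L$ vertices. Its blocks have at least $n/(4s)$ observations. Let $M_x$ and $\hat M_x$ be the population and block maps at a vertex $x$ with $k$ children. For a large constant $C_1$ put
\[
a_x=C_1^{k+1}\times\begin{cases}\bar\eta&\text{if $x$ is the root},\\ \eta&\text{if $x$ is not the root and }k\le1,\\ 1&\text{otherwise}.\end{cases}
\]
At unit arguments, and for any unit $u_0$ (a scalar at the root),
\begin{equation}\label{eq:vertex}
\{\Var(u_0^\top\hat M_x)\}^{1/2}\le a_x\eta^{-1}\sqrt{\Lambda s/n},\qquad |M_x|\le(E|\hat M_x|^2)^{1/2}\le a_x .
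\end{equation}
The first bound uses $a_x\ge C_1^{k+1}\eta$. The second follows by summing the variances of at most $K$ coordinates and using $\Lambda Ks/n\le\eta^2$.

\emph{Step 2: Sums over trees.} The blocks are independent. By multilinearity and induction, a subtree carrying any mixture of population and block maps has root mean square norm at most the product of its $a_x$.

Write $\hat U(\tr)-U(\tr)$ as a telescoping sum, replacing $\hat M_x$ by $M_x$ one vertex at a time, with ancestors before descendants. The term for $x$ has the form $u^\top(\hat M_x-M_x)(y_1,\ldots,y_k)$. Here the $y_j$ are the values of the subtrees below $x$. The vector $u$ is determined by the population maps on the path from $x$ to the root and by the other subtrees attached to that path. Its norm is at most the product of the norms of those maps and of those subtree values. Moreover $u$, the $y_j$ and the block of $x$ are independent. Thus \eqref{eq:vertex} gives
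\[
[E\{\hat U(\tr)-U(\tr)\}^2]^{1/2}\le s\,\eta^{-1}\sqrt{\Lambda s/n}\,\prod_xa_x .
\]
For trees of any size, $|U(\tr)|\le\prod_xa_x$.

A nonempty forest has more leaves than vertices with two or more children. For $s\ge2$, at least $s/2$ of the non-root vertices therefore have at most one child. Since the exponents $k+1$ sum to $2s-1$, we get $\prod_xa_x\le C_1^{2s}\bar\eta\,\eta^{s/2}$. There are at most $4^s$ trees of size $s$. Choosing $\eta_0$ with $4C_1^2\sqrt{\eta_0}\le e^{-1}$ and summing gives
\begin{equation}\label{eq:sums}
\Big(E\Big[\sum_{2\le|\tr|\le L}\{\hat U(\tr)-U(\tr)\}\Big]^2\Big)^{1/2}\le C\bar\eta\sqrt{\Lambda/n},\qquad \sum_{|\tr|>L}|U(\tr)|\le\bar\eta/n .
\end{equation}

\emph{Step 3: The value of the series.} If the root also applies $F_k$, a tree of size $s$ has a vector value of norm at most $C_1^{2s}\eta^{(s+1)/2}$, by the same count. These norms sum to at most $C\eta$. Let $b^*$ be the sum of the vectors. Grouping trees by the number of children of the root, which absolute convergence permits, gives
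\[
b^*=F(b^*),\qquad \sum_\tr U(\tr)=\sum_kR_k(b^*,\ldots,b^*)=E(Se^{-\phi^\top b^*}),
\]
where $F(b)=\sum_kF_k(b,\ldots,b)=b+E\{(ve^{-\phi^\top b}-1)\phi\}$. The exchange of expectations and exponential series is justified by \eqref{eq:mom}. Put $v^*=ve^{-\phi^\top b^*}$. The fixed point equation says that $v^*-1$ is orthogonal to $\mathcal V$. Hence
\begin{equation}\label{eq:rem}
\Big|E\hat\xi+\sum_\tr U(\tr)-\mu_J\Big|=|E\{(v^*-1)f\}|\le\|v^*-1\|_2\,r_\xi .
\end{equation}

\emph{Step 4: We show that $\|v^*-1\|_2\le Cr_\nu$.} Since $\|v-1\|_2\le\eta$, the infimum defining $r_\nu$ may be restricted to $h=\phi^\top b$ with $r=\|ve^{-h}-1\|_2\le\eta$. With probability at least $1-2\eta$, both $v$ and $ve^{-h}$ are within $\sqrt\eta$ of one, and then $|h|\le4\sqrt\eta$. By the Paley--Zygmund inequality and \textbf{C3}, $h^2\ge\|h\|_2^2/2$ with probability at least $1/(64\kappa^4)$. For small $\eta_0$ the two events intersect, so $|b|\le\sqrt2\|h\|_2\le8\sqrt\eta$.

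The ball of radius $8\sqrt\eta$ also contains $b^*$. On it, $F$ has Lipschitz constant at most
\[
C\eta+\sum_{k\ge2}kC^{k+1}(8\sqrt\eta)^{k-1}\le1/2 .
\]
Thus $|b-b^*|\le2|F(b)-b|\le2\sqrt2\,r$. Expanding the exponentials and using \eqref{eq:mom} gives $\|v^*-ve^{-h}\|_2\le C|b-b^*|$. Therefore $\|v^*-1\|_2\le Cr$, and we take the infimum over $h$.

\emph{Step 5: Conclusion.} The difference between \eqref{eq:est} and $\mu_J+\Pn_N\varphi_J$ equals
\[
(\Pn_N-E)\Gamma+\sum_{2\le|\tr|\le L}\{\hat U(\tr)-U(\tr)\}-\sum_{|\tr|>L}U(\tr)+\Big\{E\hat\xi+\sum_\tr U(\tr)-\mu_J\Big\}.
\]
By Lemma \ref{lem:first}, \eqref{eq:sums}, \eqref{eq:rem} and Step 4, its conditional root mean square is at most $C(\bar\eta\sqrt{\Lambda/n}+r_\nu r_\xi)$. Averaging the folds proves \eqref{eq:main}.

Under the remaining hypotheses, Theorem \ref{thm:bias} gives $\hat\mu-\mu=\Pn_n\varphi_J+o_p(\sigma_J/\sqrt n)$. Since $|\varphi_J|\le2w_J+2$, \textbf{C4} implies $E\varphi_J^4=o(n\sigma_J^4)$. Lyapunov's theorem gives the normal limit, and Chebyshev's inequality shows that the sample standard deviation of $\varphi_J$ is $\sigma_J\{1+o_p(1)\}$. It differs from $\hat\sigma$ by at most $C(\Pn_n\Gamma^2)^{1/2}=o_p(\sqrt\Lambda)$. The argument for $\hat\tau$ is identical, with $\varphi_J-Y+EY$ in place of $\varphi_J$.
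\end{proof}

\subsection{Corollary \ref{cor:bhw}}
\begin{proof}
Let $I_\delta=\int_{-M}^Me^{\delta b}db\asymp e^{\delta M}/(1+\delta)$. The interval in \textbf{S2} carries a fixed fraction of this integral. Hence $\nu_J\asymp I_\delta$ and $\hat\nu=\int e^{\delta b}\hat f_J\,db\ge cI_\delta$. By martingale convergence $\nu\asymp I_\delta$, which gives \textbf{C1} with $\alpha=0$. Also
\[
v\le C,\qquad w_J\le C(1+\delta),\qquad E(w_J^2\mid Z_J)\asymp I_{2\delta}/I_\delta^2\asymp1+\delta .
\]
So \textbf{C2} holds with $\Lambda\asymp1+\delta$. Condition \textbf{C4} holds because $\sigma_J^2\ge E\{w_J^2\Var(Y\mid B,Z_J)\}\ge c\Lambda$ and $Ew_J^4\le C\Lambda^3=o(n\Lambda^2)$. Condition \textbf{C3} is empty.

Let $q_J=e^{\delta b}f_J/\nu_J$ and $\hat q_J=e^{\delta b}\hat f_J/\hat\nu$. Both $|v-1|$ and $\int|\hat q_J-q_J|\,db$ are at most $C\sup_b|\hat f_J-f_J|$. Hence $\|v-1\|_2\le Ce_f$, and $\hat\xi=\int\hat m\hat q_J\,db$ is within $C(e_f+e_m)$ of $\xi_J^\circ=E\{w_Jm(\bm X,A_J)\mid Z_J\}$ in $L^2(P)$. Since $A-A_J$ is a function of $Z$ and $E(w_J\mid Z)=\nu/\nu_J\le C$, \textbf{S1} gives $|\xi_J-\xi_J^\circ|\le CE(|A-A_J|\mid Z_J)$. Therefore
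\[
\|\hat\xi-\xi_J\|_2\le C(e_f+e_m+\Delta_J^{1/2}),\qquad r_\nu r_\xi\le Ce_f(e_f+e_m+\Delta_J^{1/2}).
\]
By \textbf{S3}, $e_f=o_p\{(\Lambda/n)^{1/4}\}$. By \textbf{A3}, $\Delta_J\to0$ and $\Delta_J^{1/2}=o\{(\Lambda/n)^{1/4}\}$. This proves \textbf{A1} and \textbf{A2}.
\end{proof}

\subsection{Theorem \ref{thm:gauss}}
\begin{proof}
\emph{Step 1: Truncation.} Let $g=E(B\mid Z)$ and $g_J=E(B\mid Z_J)\in\mathcal V$. The corresponding conditional laws of $B$ are normal. Thus $\nu_J=\exp(\delta g_J+\delta^2s_J/2)$, and \textbf{C2} holds with $\Lambda=e^{\delta^2C_0}$. Since $g-g_J\sim N(0,s_J-s_\infty)$,
\begin{equation}\label{eq:gnu}
\|\nu/\nu_J-1\|_2^2=e^{\delta^2(s_J-s_\infty)}-1\le C\rho_J^2 .
\end{equation}
The tilt of $N(g,s_\infty)$ is $N(g+\delta s_\infty,s_\infty)$. With $\Phi$ the standard normal distribution function,
\[
\xi=\int m\big\{\bm X,\ E(A\mid Z)+(\delta s_\infty+s_\infty^{1/2}y)\gamma_1\big\}\,d\Phi(y),
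\]
which is $C_0$-Lipschitz in $E(A\mid Z)$. The difference $E(A\mid Z)-E(A\mid Z_J)$ is Gaussian, is independent of $Z_J$, and has covariance operator of norm $\rho_J^2$. By \textbf{F2}, $\|\xi-E(\xi\mid Z_J)\|_2\le C_0\rho_J$. Now \eqref{eq:ovb} gives $|\mu_J-\mu|\le C\rho_J^2$.

\emph{Step 2: The fitted weights.} Each $h\in\mathcal V$ is the sum of an affine function of $\bm X$ and an independent centered normal variable. So the moment bound in \textbf{C3} holds with $\kappa+1$. The estimator is invariant under invertible linear maps of $\bm p$, and we may assume $E\bm p\bm p^\top=I$. Let $N=n/3$. For small $c_0$, \textbf{F1} shows that $H\succeq(N/2)I$ with probability tending to one uniformly. Condition on such a design in the first fold, and on the whole second fold. Write $P[\cdot]$ for expectation over a new observation.

Since $\ell\le2|\bm p|^2/N$, we have $\|\ell\|_r\le CrK/n$ for all $r\ge1$. Put $t=\delta^2(C_0+1)$ and $f=\xi_J-\hat\xi$. For small $c_0$, summing the exponential series and using $|f|\le2$ gives
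\begin{equation}\label{eq:lev}
P[e^{2t\ell}]\le1+CK/n,\qquad P[e^{t\ell}f^2]\le C\|f\|_2 .
\end{equation}
By normal linear model theory, $\hat g-g_J=s_J^{1/2}\bm p^\top H^{-1/2}y$ with $y\sim N(0,I_K)$. Also $\hat s$ is independent of $y$, with mean $s_J$ and variance $2s_J^2/(N-K)$. We factor $v=v_0v_1$, where
\[
v_0=\exp\{-\delta(\hat g-g_J)-\delta^2s_J\ell/2\},\qquad v_1=\exp\{-\delta^2(\hat s-s_J)(1+\ell)/2\}.
\]
At every value of $Z_J$, $E_yv_0=1$ and $E_yv_0^2=e^{\delta^2s_J\ell}$. Thus $\Psi(y)=P[(v_0-1)f]$ has mean zero. Its gradient is $-\delta s_J^{1/2}H^{-1/2}P[v_0f\bm p]$. By \textbf{F2}, Bessel's inequality and \eqref{eq:lev},
\[
E_y\Psi^2\le\frac Cn\,E_yP[v_0^2f^2]\le\frac Cn\|f\|_2,\qquad E_y\|v_0-1\|_2^2\le CK/n .
\]
When $|\hat s-s_J|\le1$, convexity gives $|v_1-1|\le|\hat s-s_J|e^{\delta^2(1+\ell)/2}$. By \eqref{eq:lev}, $\|v-v_0\|_2=O_p(n^{-1/2})$ and $\|(v-v_0)f\|_2=O_p(n^{-1/2}\|f\|_2^{1/2})$. Altogether,
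\[
\|v-1\|_2=O_p(\sqrt{K/n}),\qquad P[(v-1)f]=O_p(n^{-1/2}\|f\|_2^{1/2}).
\]
Lemma \ref{lem:first} and Step 1 now give, uniformly over $\mathcal G$,
\begin{equation}\label{eq:gexp}
\tilde\mu-\mu=\Pn_n\varphi_J+O(\rho_J^2)+O_p\big\{n^{-1/2}\big(\sqrt{K/n}+\|f\|_2^{1/2}\big)\big\},
\end{equation}
where $\|f\|_2$ is the largest of its values over the rotations. Since $\sigma_J\le C$, this proves (a).

\emph{Step 3: The histogram.} For a cell $\mathcal C$, let $N_{\mathcal C}=E(WY1_{\mathcal C})$ and $D_{\mathcal C}=E(W1_{\mathcal C})$, and use hats for the fold means. Let $\bar\xi=N_{\mathcal C}/D_{\mathcal C}$ on $\mathcal C$. Since $\hat\xi\hat D_{\mathcal C}=\hat N_{\mathcal C}$ and $|\hat\xi|\le1$,
\[
P[W|\hat\xi-\bar\xi|]\le\sum_{\mathcal C}\big(|\hat N_{\mathcal C}-N_{\mathcal C}|+|\hat D_{\mathcal C}-D_{\mathcal C}|\big).
\]
The right side has expectation at most $2(\sqrt n\,EW^2/N)^{1/2}\to0$. As $W>0$ and $|\hat\xi-\bar\xi|\le2$, it follows that $\|\hat\xi-\bar\xi\|_2=o_p(1)$. Martingale convergence of the numerators and denominators shows that $\bar\xi\to\xi$ and $\xi_J\to\xi$ almost surely, and so in $L^2(P)$. Thus $\|f\|_2=o_p(1)$.

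Finally, $\|w_J-W/\nu\|_2^2=e^{\delta^2s_\infty}\|\nu/\nu_J-1\|_2^2\to0$ by \eqref{eq:gnu}. Hence $\varphi_J\to\varphi$ in $L^2(P)$, and \eqref{eq:gexp} gives the expansion in (b). Lemma \ref{lem:first} gives $\|\Gamma\|_2=o_p(1)$, from which $\hat\sigma^2$ is consistent.
\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}
Let $\bm X$ be independent of all other variables. Put $B_{j+1}=j^{-1-\beta}\zeta_j/2$ for $j\ge1$, and let $Y\in\{-1,1\}$ have conditional mean $\tanh B$. Under $P_0$, the variables $B,\zeta_1,\zeta_2,\ldots$ are independent standard normal.

Let $k=2n+1$, $r^2=k^{-2\beta}/2$ and $0<\epsilon\le1/2$. For a unit vector $e\in\mathbb R^k$, the law $P_e$ changes only the covariance of $(B,\zeta_1,\ldots,\zeta_k)$, to $I+D_e$, where
\[
D_e=\begin{pmatrix}0&r\epsilon\,e^\top\\ r\epsilon\,e&-(1-\epsilon^2)ee^\top\end{pmatrix}.
\]
Thus $\sum_je_j\zeta_j$ has variance $\epsilon^2$ and correlation $r$ with $B$. We have $s_\infty=1$ under $P_0$ and $s_\infty=1-r^2$ under $P_e$. In each case $s_J-s_\infty\le r^2$ for $J\le k$, $s_J=s_\infty$ for $J>k$, and $\lambda_J\le J^{-2-2\beta}/4$. By \eqref{eq:rho}, all these laws lie in $\mathcal G_\beta$. Under the policy, $B$ has marginal law $N(\delta s_\infty,1)$, so $\mu=\int\tanh(y+\delta s_\infty)\,d\Phi(y)$. The two values of $\mu$ therefore differ by at least $cr^2$, whatever $\epsilon$ is.

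Draw $e$ uniformly from the sphere. The eigenvalues of $I+D_e$ lie in $(0,2)$. A Gaussian integral then shows that the $\chi^2$ divergence of the mixture from $P_0^n$ satisfies
\[
1+\chi^2=E\det(I-D_eD_{e'})^{-n/2},
\]
where $e'$ is an independent copy of $e$. Let $t=e^\top e'$, $a=1-\epsilon^2$ and $b=r\epsilon$. By Sylvester's identity, the determinant equals $\det(I_2-Q^2)$ for $Q=\left(\begin{smallmatrix}0&bt\\ b&-at\end{smallmatrix}\right)$, that is,
\[
\{1+(a-b^2)t\}\{1-(a+b^2)t\}.
\]
This is at least $1-|t|$, and it tends to $1-t^2$ as $\epsilon\to0$. The density of $t$ is proportional to $(1-t^2)^{n-1}$. By dominated convergence, with $\mathrm B$ the beta function,
\[
\lim_{\epsilon\to0}(1+\chi^2)=\mathrm B(1/2,n/2)/\mathrm B(1/2,n).
\]
The right side tends to $\sqrt2$ as $n\to\infty$. For each large $n$ we can thus choose $\epsilon>0$ with $\chi^2\le1$, and \textbf{F3} gives the bound $cn^{-2\beta}$.

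For the bound $cn^{-1/2}$, keep the treatment law of $P_0$ and compare $m\equiv0$ with $m\equiv1/(2\sqrt n)$. Here $\chi^2=\{1+1/(4n)\}^n-1\le1$, and \textbf{F3} applies again.
\end{proof}

\subsection{Corollary \ref{cor:bm}}
\begin{proof}
Let $\mathcal U_J$ be the span of $\gamma_1,\ldots,\gamma_J$, and write $\bar u(t)=\int_t^Tu$. The residual variance $s_J$ is the minimum of $\Var\langle G,u\rangle=|\bar u|^2$ over $u\in\mathcal U_J$ with $\langle u,\gamma_1\rangle=1$. The function $\gamma_1$ is absolutely continuous and vanishes at zero, so integration by parts gives
\[
1/s_J=\sup_{0\ne u\in\mathcal U_J}\Big(\int\bar u\,\gamma_1'\Big)^2\Big/|\bar u|^2 .
\]
For $j<J$, $\mathcal U_J$ contains the eigenfunction $u=\sin\{(j-1/2)\pi t/T\}$. The corresponding $\bar u$ is proportional to the $j$th element of the orthonormal basis $\sqrt{2/T}\cos\{(j-1/2)\pi t/T\}$. Let $d_j$ be the coefficients of $\gamma_1'$ in this basis. Then $\sum_{j<J}d_j^2\le1/s_J\le|\gamma_1'|^2$.

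If $c_*\le1/2$, then $\gamma_1'$ is integrable but not square integrable. So $\sum_jd_j^2=\infty$ and $s_\infty=0$. In that case $B$ is a function of $Z$, $W=\nu$, and $\mu=EY$.

If $c_*>1/2$, then $1/s_\infty=\sum_jd_j^2$ and $s_J-s_\infty\le C\sum_{j\ge J}d_j^2$. The points within $1/j$ of $t_1$ or $t_2$ contribute $O(j^{-c_*})$ to $d_j$. On the rest of the window, the supremum and total variation of $\gamma_1'$ are $O(j^{1-c_*})$, so integration by parts gives a contribution of the same order. Hence $s_J-s_\infty=O(J^{1-2c_*})$. Since $\lambda_J=O(J^{-2})$, the result follows from \eqref{eq:rho}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barnard, M., Huling, J. D., and Wolfson, J. (2026). Causal inference for functional treatments with stochastic policies. arXiv:2606.27518.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

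Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2022). Long story short: Omitted variable bias in causal machine learning. NBER Working Paper 30302.

D\'iaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. \emph{Journal of the Royal Statistical Society B}, 82:661--683.

Ghosh, D. and Cruz-Cort\'es, E. (2018). A Gaussian process framework for overlap and causal effect estimation with high-dimensional covariates. arXiv:1801.03185.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20:25--46.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

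Jiang, Z., Cui, E., and Huling, J. D. (2026). Estimating causal effects of functional treatments with modified functional treatment policies. arXiv:2602.09145.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114:645--656.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, N., Li, C., Gu, Y., and Liu, L. (2026). Stabilized higher-order influence functions: Statistical theory of a class of bilinear forms. arXiv:2607.04743.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

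Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41:1204--1231.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

Schindl, K., Shen, S., and Kennedy, E. H. (2026). Incremental effects for continuous exposures. arXiv:2409.11967.

Tan, R., Huang, W., Zhang, Z., and Yin, G. (2025). Causal effect of functional treatment. \emph{Journal of Machine Learning Research}, 26(91):1--39.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press.

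Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24:3683--3710.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Zhang, Y., Liu, L., and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference}, 5(1).

\endgroup
\end{document}
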